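\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\mathrm{j}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\title{The Rate Region of Cartesian Sampling for Multi-Dimensional Multiband Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stable recovery of a multi-dimensional multiband signal from its samples on a Cartesian product of one-dimensional sets. We ask for the region of per-axis rates at which this is possible, allowing an arbitrarily small guard band and excess rate. For every bounded open band in every dimension, we identify this region with the asymptotic independence region of generic rank-one tensors. We then evaluate it in two dimensions. Landau's condition on the rates $\rho_1,\rho_2$ is sufficient whenever $w/\rho_1+h/\rho_2\le1$, where $w$ and $h$ are the largest horizontal and vertical sections of the band, and this threshold is exact. For a band between two increasing curves, the region is given by Horn's eigenvalue problem, with the two curves as spectra. For $J\ge4$ equal rectangular subbands with disjoint projections, we find the region in closed form, and its boundary contains two infinite staircases. For a single parallelogram, we show that the area and the two sections are the only constraints.
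\end{abstract}

\begin{IEEEkeywords}
Multi-dimensional signals, multiband signals, Cartesian sampling, Landau rate, Horn's problem
\end{IEEEkeywords}

\section{Introduction}

A basic question about any signal model is how many samples determine a signal. For a multiband signal, whose spectrum lies in a known set, Landau \cite{landau} proved that stable recovery needs a sampling density at least equal to the measure of that set. Periodic nonuniform sampling approaches this rate \cite{vb}, and so do certain perturbed uniform grids that do not depend on the band \cite{ou}.

The same measure governs approximation. Zhu and Wakin \cite{zw} showed this for sampled one-dimensional (1-D) multiband signals. Motivated by radar, Li, Huang, Liu and Wang \cite{li} treated multi-dimensional bands $\W$ made of cubic or parallelepipedic subbands. They showed that an $M\times N$ array of samples has about $MN\|\W\|$ degrees of freedom, and they pointed to reconstruction as a possible use.

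In such applications, however, the axes are sampled separately. One chooses a set of antennas and a set of pulses, and every antenna receives every pulse \cite{summer}. The sampling set is then a Cartesian product, and each axis has its own rate and its own cost. One therefore needs to know which combinations of rates suffice, and the count of degrees of freedom does not decide this.

Earlier work leaves the question open. Multi-dimensional Landau-rate schemes such as \cite{frederick,manhattan} concern specially structured bands. Kronecker compressive sensing and tensor subsampling \cite{duarte,ortiz} give sufficient conditions for finite-dimensional models. The underlying finite problem, deciding which generic rank-one tensors are independent, is dual to bipartite rigidity \cite{knn,bdggl}. The combinatorial descriptions collected in \cite{bdggl} require a dimension or codimension of at most three, whereas in sampling all of them grow.

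In this paper, we determine the rate region of Cartesian sampling, with an arbitrarily small guard band and excess rate. Our contributions are the following.
\begin{itemize}
\item For every bounded open band in every dimension, we characterize the region by the independence of generic rank-one tensors. One slightly perturbed uniform grid serves all bands whose region contains its rates in the interior.
\item In 2-D, we find the exact threshold on the sections of a band below which Landau's condition is always sufficient.
\item For 2-D bands between two increasing curves, we show that the region is the solution set of a Hermitian eigenvalue problem.
\item We obtain closed forms for two 2-D cases of the models in \cite{li}. For $J\ge4$ equal rectangles with disjoint projections, the region has infinitely many corners. For one parallelogram, it is cut out by three elementary inequalities.
\end{itemize}

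Several of our tools come from other fields. The subspace criterion of Section~\ref{sec:pre} is modeled on the theory of general quiver representations \cite{schofield,cb}. The threshold proof combines a Grassmannian dimension count, as in \cite{schofield}, with Shearer's argument \cite{shearer}. The link between generic transversality and Horn's problem is the theme of \cite{belkale}. The corners of our staircases are the numbers found in \cite{krs} for scalar sums of projections, also known as tight fusion frames \cite{cfmwz,blr}. The grid perturbation follows \cite{ou}, and one case of the parallelogram uses coprime sampling \cite{vp}.

Section~\ref{sec:pre} reviews 1-D sampling, and Section~\ref{sec:model} formulates the Cartesian problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

Boldface letters denote vectors and matrices, $\circ$ is the entrywise product, and $\im$ is the imaginary unit. We write $\|\W\|$ for the Lebesgue measure of a band and $|E|$ for the size of a finite set. A scalar in place of a vector stands for a constant vector. ``Generic'' means outside a proper algebraic subset.

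\section{Preliminaries on 1-D Multiband Sampling}\label{sec:pre}

We first recall the scalar theory. We then state a lemma on vector-valued signals, which arise once all axes but one have been sampled.

\subsection{Scalar Signal}
For compact $\K$, let $PW(\K)$ be the space of $L^2$ signals whose Fourier transform vanishes outside $\K$. A uniformly discrete set $\Lambda$ is \emph{stable} for $\K$ if, for some $c>0$,
\begin{equation}\label{eq:stable}
\sum_{\lambda\in\Lambda}|x(\lambda)|^2\ge c\|x\|_2^2,\qquad x\in PW(\K).
\end{equation}
This definition applies in any dimension. By Bernstein's inequality, stability persists when all points are moved by a sufficiently small amount. The \emph{rate} of $\Lambda\subset\R$ is its lower Beurling density
\[
D(\Lambda)=\lim_{L\to\infty}\inf_{t}\frac{|\Lambda\cap[t,t+L]|}{L}.
\]
Stability forces $D(\Lambda)\ge\|\K\|$ \cite{landau}, and every larger rate is achievable \cite{ou}.

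\subsection{Vector-Valued Signal}
Suppose that a signal takes values in a complex space $V$ of finite dimension $t\ge1$, and that its spectrum on the $i$-th subband lies in a subspace $U_i$. Define the \emph{slope} of the finite family $U=(U_i)$ by
\begin{equation}
\mu(U)=\max_{0\ne V'\subset V}\frac{\sum_i\dim(U_i\cap V')}{\dim V'},
\end{equation}
where $V'$ ranges over subspaces. Given vectors $\bm a_i\in\C^r$, consider the map
\begin{equation}\label{eq:map}
\bigoplus_iU_i\to\C^r\otimes V,\qquad(\bm u_i)\mapsto\sum_i\bm a_i\otimes\bm u_i.
\end{equation}

\begin{lemma}\label{lem:slope}
1. If \eqref{eq:map} is injective, then $\mu(U)\le r$.

2. Let the indices $i$ be distinct integers and let $r\ge\mu(U)+t$. Then there are distinct $z_1,\dots,z_r$ on the unit circle such that \eqref{eq:map} is injective for $\bm a_i=(z_1^i,\dots,z_r^i)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:slope}.
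\end{proof}

\section{Cartesian Sampling of Multi-Dimensional Multiband Signals}\label{sec:model}

A \emph{Cartesian set} is a product $\Lambda_1\times\dots\times\Lambda_d$ of uniformly discrete subsets of $\R$. Throughout, $\W\subset\R^d$ is a nonempty bounded open set.

The \emph{rate region} $\cR(\W)$ consists of all $\bm\rho\in(0,\infty)^d$ with the following property. For every compact $\K\subset\W$ and every $\epsilon>0$, some Cartesian set with $D(\Lambda_k)\le\rho_k+\epsilon$ for all $k$ is stable for $\K$.

The region is unchanged by translating $\W$ or reflecting an axis, and it scales with $\W$ when an axis is dilated. Passing to $\K$ amounts to an arbitrarily small guard band. For convex $\W$ it can be omitted, since the closure of $\W$ lies in a slight dilate of $\W$.

We now describe a finite counterpart. A \emph{pattern} is a finite set $E\subset\Z^d$. Call $\bm r\in\N^d$ \emph{admissible} for $E$ if there are vectors $\bm a_{k,i}\in\C^{r_k}$ such that the tensors
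\begin{equation}\label{eq:tensors}
\bm a_{1,i_1}\otimes\dots\otimes\bm a_{d,i_d},\qquad\bm i\in E,
\end{equation}
are linearly independent. Generic vectors then have the same property. Admissibility survives increasing $\bm r$, shrinking $E$, and relabeling the indices on an axis.

For $\bm N\in\N^d$, the \emph{refinement} of $E$ is
\[
E[\bm N]=\{\bm i\in\Z^d:(\lfloor i_k/N_k\rfloor)_k\in E\}.
\]
If $\bm r$ is admissible for $E$, then $\bm N\circ\bm r$ is admissible for $E[\bm N]$, as one sees by tensoring with standard bases. Let $\cA(E)$ be the set of $\bm\rho$ such that, for every $\epsilon>0$, some $\bm r$ with $r_k\le N_k(\rho_k+\epsilon)$ is admissible for some $E[\bm N]$.

A band gives a pattern at each resolution $\bm n\in\N^d$:
\[
\W_{\bm n}=\Big\{\bm i\in\Z^d:\prod_k\Big(\frac{i_k}{n_k},\frac{i_k+1}{n_k}\Big)\subset\W\Big\}.
\]
We call these boxes \emph{cells}. Every compact subset of $\W$ is covered by the closed cells of $\W_n$ once $n$ is large.

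In 2-D we write the tensors as $\bm a_i\otimes\bm b_j\in\C^r\otimes\C^s$. The \emph{columns} of $E$ are the sets $E_i=\{j:(i,j)\in E\}$, and rows are defined likewise. Suppose that the vectors $\bm b_j$, $j\in E_i$, are independent for each $i$, and let $U_i$ be their span. Refining the first axis by $N$ repeats each $U_i$ exactly $N$ times. Lemma~\ref{lem:slope} then shows that $(\lceil N\mu(U)\rceil+s,s)$ is admissible for $E[(N,1)]$. Hence
\begin{equation}\label{eq:crit}
\mu(U)\le\rho\quad\Longrightarrow\quad(\rho,s)\in\cA(E).
\end{equation}

\section{Main Result}\label{sec:main}

Section~\ref{sub:region} characterizes the rate region in every dimension. The other subsections evaluate it in 2-D, first for general and monotone bands and then for cubic and parallelepipedic subbands.

\subsection{The Rate Region in Every Dimension}\label{sub:region}

\begin{theorem}\label{thm:region}
1. A vector $\bm\rho$ lies in $\cR(\W)$ if and only if $\bm n\circ\bm\rho\in\cA(\W_{\bm n})$ for every $\bm n\in\N^d$. It suffices that $\cA(\W_n)$ contain a vector $n\bm\rho+o(n)$ as $n\to\infty$. The sampling sets may be taken periodic.

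2. For every $\bm\rho$ and $\eta\in(0,\frac14)$, there is one Cartesian set with
\[
\Lambda_k=\{(m+\delta_{k,m})/\rho_k:m\in\Z\},\qquad|\delta_{k,m}|\le\eta,
\]
that is stable for every compact subset of every $\W$ such that $\bm\rho$ is interior to $\cR(\W)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:region}.
\end{proof}

Periodic sampling produces only Vandermonde vectors in \eqref{eq:tensors}. The theorem shows that this restriction costs nothing in rate and that aperiodic sets gain nothing.

The limit in the definition of $\cA(E)$ can be replaced by a single rank. Take variables $x_{k,q,i}$ that commute when their first indices differ and are otherwise free. They generate the skew field of multipartite rational functions \cite{kvv}; algorithms over this field are given in \cite{acm}.

\begin{proposition}\label{prop:rank}
A vector $\bm r\in\N^d$ lies in $\cA(E)$ if and only if the matrix with entries $\prod_kx_{k,q_k,i_k}$ has full column rank over this skew field. Its rows are indexed by $\bm q$ with $1\le q_k\le r_k$, and its columns by $\bm i\in E$.
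\end{proposition}
\begin{proof}
See Appendix~\ref{ap:rank}.
\end{proof}

\subsection{The Exact Threshold for the Landau Rate}

From now on $d=2$. Let $w$ and $h$ be the suprema of the measures of the horizontal and vertical sections of $\W$. If $(r,s)$ is admissible for $E$, then rows have at most $r$ elements, columns have at most $s$, and $|E|\le rs$. By Theorem~\ref{thm:region}, every $\bm\rho\in\cR(\W)$ therefore satisfies
\begin{equation}\label{eq:nec}
\rho_1\ge w,\qquad\rho_2\ge h,\qquad\rho_1\rho_2\ge\|\W\|.
\end{equation}

\begin{theorem}\label{thm:landau}
1. Let $\W\subset\R^2$ and suppose that
\begin{equation}\label{eq:threshold}
\frac{w}{\rho_1}+\frac{h}{\rho_2}\le1.
\end{equation}
Then $\bm\rho\in\cR(\W)$ if and only if $\rho_1\rho_2\ge\|\W\|$.

2. For all positive $w,h,\rho_1,\rho_2$ violating \eqref{eq:threshold}, there is a finite union of rectangles $\W$ with these values of $w$ and $h$ such that $\|\W\|<\rho_1\rho_2$ and $\bm\rho\notin\cR(\W)$.
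\end{theorem}
\begin{proof}
See Appendix~\ref{ap:landau}.
\end{proof}

In particular, the region of every band with $\|\W\|\ge4wh$ contains a point on Landau's hyperbola, whatever the shape of the band. Under the duality of \cite{bdggl}, the theorem is an asymptotic bipartite analogue of the minimum degree conjecture for rigidity in \cite{klm}.

\subsection{Bands Between Two Monotone Curves}

Beyond the threshold \eqref{eq:threshold}, the shape of the band matters. The next theorem describes exactly how, for monotone bands. We normalize the first frequency to $(0,1)$.

\begin{theorem}\label{thm:horn}
Let $g,G:[0,1]\to\R$ be nondecreasing, and let $\W$ be the interior of
\[
\{(f_1,f_2):0<f_1<1,\ g(f_1)<f_2<G(f_1)\}.
\]
Then $\bm\rho\in\cR(\W)$ if and only if, for every $m\ge1$, there are $m\times m$ Hermitian matrices $\bm X,\bm Y,\bm P$ such that
\begin{equation}
\bm Y\preceq\bm X+\rho_2\bm P,
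\end{equation}
where $\bm X$ has eigenvalues $g(\frac im)$, $\bm Y$ has eigenvalues $G(\frac{i-1}m)$, $1\le i\le m$, and $\bm P$ is an orthogonal projection of rank at most $m\rho_1+1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:horn}.
\end{proof}

Thus the two edges of the band act as spectra. The two rates are the relative rank and the norm of a perturbation that lifts the lower edge above the upper one. Step functions are allowed, so the theorem covers any chain of rectangular subbands of arbitrary sizes.

\subsection{Multiband Signals with Cubic Subbands}

Fix $J\ge4$ and define
\[
x_0=1,\quad x_{k+1}=\frac{J}{J-x_k},\quad x_\pm=\frac{J\pm\sqrt{J^2-4J}}2.
\]
The sequence $x_k$ increases strictly to $x_-$. Put
\[
\Sigma_J=\{x_k:k\ge0\}\cup[x_-,x_+]\cup\{J/x_k:k\ge0\}.
\]

\begin{theorem}\label{thm:stair}
Let $\W$ be a union of $J\ge4$ open axis-parallel rectangles of size $w\times h$ whose projections on each axis are pairwise disjoint. Then $\bm\rho\in\cR(\W)$ if and only if
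\begin{equation}
\rho_1\ge\xi w\quad\text{and}\quad\rho_2\ge Jh/\xi\quad\text{for some }\xi\in\Sigma_J.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:stair}.
\end{proof}

The boundary follows Landau's hyperbola for $\xi\in[x_-,x_+]$ and is an infinite staircase on each side. For $J=5$, the corners $(\rho_1/w,\rho_2/h)$ on one side are
\[
(1,5),\ \big(\tfrac54,4\big),\ \big(\tfrac43,\tfrac{15}4\big),\ \big(\tfrac{15}{11},\tfrac{11}3\big),\ \big(\tfrac{11}8,\tfrac{40}{11}\big),\ \dots,
\]
and they accumulate at $\big(\frac{5-\sqrt5}2,\frac{5+\sqrt5}2\big)$. For example, raising $\rho_1$ from $w$ to $1.24w$ saves nothing on the second axis, while raising it to $1.25w$ saves one fifth.

\subsection{Signals with a Parallelepipedic Subband}

The covariance of a slanted subband has no Kronecker form \cite{li}. One might expect such a band to be poorly suited to Cartesian sampling, but it is as well suited as \eqref{eq:nec} allows.

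\begin{theorem}\label{thm:para}
Let $\W$ be an open parallelogram with edge vectors $\bm u,\bm v$ and area $\Delta$. Then $\bm\rho\in\cR(\W)$ if and only if $\rho_1\rho_2\ge\Delta$ and
\begin{equation}\label{eq:para}
\rho_1\ge\frac{\Delta}{\max(|u_2|,|v_2|)},\qquad
\rho_2\ge\frac{\Delta}{\max(|u_1|,|v_1|)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:para}.
\end{proof}

For a long straight ridge in the angle--Doppler plane, antennas can therefore be traded for pulses along the whole hyperbola, until one rate reaches the width of the ridge.

\section{Conclusion}\label{sec:con}
We characterized the rates of stable Cartesian sampling in every dimension. In 2-D we found the exact threshold for the Landau rate, an eigenvalue description for monotone bands, and closed forms for equal rectangles with disjoint projections and for one parallelogram. The results concern infinite sampling sets with real offsets, and they give no bound on the constant in \eqref{eq:stable}. Such bounds, and the exact analogue of \eqref{eq:threshold} for $d\ge3$, are not addressed here.

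\appendices

\section{Proof of Lemma~\ref{lem:slope}}\label{ap:slope}
Part 1 holds because \eqref{eq:map} sends $\bigoplus_i(U_i\cap V')$ into $\C^r\otimes V'$.

For part 2, let $\cE$ be the space of Laurent polynomials $F(z)=\sum_iz^i\bm u_i$ with $\bm u_i\in U_i$. Let $\cE(z_1,\dots,z_p)$ be the subspace vanishing at $z_1,\dots,z_p$. The unit torus is Zariski dense, so it suffices to show that $\cE(z_1,\dots,z_r)=0$ at generic points. Suppose otherwise, and put
\[
Y_p(z_0;z_1,\dots,z_p)=\{F(z_0):F\in\cE(z_1,\dots,z_p)\}.
\]
At generic points this subspace of $V$ has constant dimension and depends rationally on its arguments. The chain $Y_{r-t}\supset\dots\supset Y_r$ consists of $t+1$ nonzero subspaces. Hence $Y_p=Y_{p+1}$ for some $p\ge r-t\ge\mu(U)$.

It follows that $Y_{p+1}$ does not depend on $z_{p+1}$. It is symmetric in $z_1,\dots,z_{p+1}$, so it depends on none of them. It is also unchanged when all its arguments are multiplied by $c\ne0$, because $F(z)\mapsto F(cz)$ preserves $\cE$. Therefore $Y_p=Y_{p+1}$ is a constant subspace $V'\ne0$.

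For generic $z_1,\dots,z_p$, each $F\in\cE(z_1,\dots,z_p)$ now takes its values in $V'$. So it belongs to
\[
\cE'=\bigoplus_iz^i(U_i\cap V').
\]
Consequently, for every $q\le p$, evaluation at a further generic point maps the elements of $\cE'$ that vanish at $q$ generic points onto $V'$. Imposing $p+1$ generic zeros one at a time gives
\[
\dim\cE'\ge(p+1)\dim V'>\mu(U)\dim V',
\]
which contradicts the definition of $\mu(U)$.

\section{Proof of Theorem~\ref{thm:region}}\label{ap:region}

\subsection{Necessity}
Let $\bm\rho\in\cR(\W)$. After dilating the axes we may take $\bm n=1$ and $E=\W_1$. Fix $\epsilon\in(0,1)$ and put $T=1/(1-\epsilon)$. Choose $\varphi$ with $\hat\varphi$ smooth and compactly supported in $(0,1)$ such that $\sum_l|\hat\varphi(f+l/T)|^2=T$. This is possible since $1/T<1$. The functions
\[
\varphi_{i,m}(t)=e^{\im2\pi it}\varphi(t-mT),\qquad i,m\in\Z,
\]
are orthonormal. The products $\prod_k\varphi_{i_k,m_k}(t_k)$ with $\bm i\in E$ have their spectra in one compact set $\K\subset\W$. Take a Cartesian set that is stable for $\K$, with constant $c$ and $D(\Lambda_k)\le\rho_k+\epsilon$.

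Consider the matrix $[\varphi_{i,m}(\lambda)]$ with rows $\lambda\in\Lambda_k$, where $i$ runs over the finitely many $k$-th coordinates of $E$. Since $\varphi$ decays rapidly, Schur's test bounds the norms of all its submatrices by a constant. It also shows that a submatrix whose entries all satisfy $|\lambda-mT|\ge R$ has norm tending to zero, uniformly, as $R\to\infty$.

Given $R$, for all large $N$ there is an interval $I_k$ of length $NT+2R$ that contains $r_k\le(\rho_k+2\epsilon)(NT+2R)$ points of $\Lambda_k$. Select $N$ values of $m$ such that $mT$ is at distance at least $R$ from the complement of $I_k$. Let $\bm S_k$ consist of the corresponding columns, and let $\bm A_k$ be $\bm S_k$ with the rows outside $I_k$ set to zero. For a sufficiently large $R$, independent of $N$,
\[
\Big\|\bigotimes_k\bm S_k-\bigotimes_k\bm A_k\Big\|<\sqrt c.
\]
By \eqref{eq:stable}, $\bigotimes_k\bm S_k$ is bounded below by $\sqrt c$ on the columns with $\bm i\in E$. These columns of $\bigotimes_k\bm A_k$ are therefore independent, so $\bm r$ is admissible for $E[N]$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $\bm\rho\in\cA(E)$.

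\subsection{Sufficiency}
Suppose that $\cA(\W_n)$ contains a vector $n\bm\rho+o(n)$, and fix a compact $\K\subset\W$ and $\epsilon>0$. For large $n$, the closed cells of $\W_n$ cover $\K$, and some refinement $E$ of $\W_n$, with cells of sides $1/L_k$, has an admissible $\bm r$ with $r_k/L_k<\rho_k+\epsilon$.

We change the vectors one axis at a time. On axis $k$, let $U_i$ be the span of the tensors $\bigotimes_{l\ne k}\bm a_{l,i_l}$ over all $\bm i\in E$ with $i_k=i$. These tensors are independent, and $\mu(U)\le r_k$ by Lemma~\ref{lem:slope}. Refine axis $k$ by a factor $N$. By part 2 of the lemma, we can use Vandermonde vectors of length $Nr_k+\prod_{l\ne k}r_l$ on this axis while keeping the vectors on the other axes. For large $N$, the new values of $r_k$ and $L_k$ still satisfy $r_k/L_k<\rho_k+\epsilon$.

After $d$ steps, write the nodes on axis $k$ as $e^{\im2\pi\tau_{k,q}/L_k}$. The matrix
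\begin{equation}\label{eq:M}
\bm M=\Big[\prod_ke^{\im2\pi\tau_{k,q_k}i_k/L_k}\Big]_{\bm q,\ \bm i\in E}
\end{equation}
has full column rank. Set $\Lambda_k=\{\tau_{k,q}\}_q+L_k\Z$. Let the spectrum $\hat x$ be supported on the cells of $E$, and put $\bm y(\bm f)=(\hat x(\bm f+\bm i/\bm L))_{\bm i\in E}$, with entrywise division. Parseval's identity on each coset gives
\begin{equation}\label{eq:parseval}
\sum_{\bm\lambda\in\Lambda}|x(\bm\lambda)|^2=\frac1{\prod_kL_k}\int_{\prod_k[0,1/L_k]}\|\bm M\bm y(\bm f)\|^2\,\mathrm d\bm f.
\end{equation}
Thus $\Lambda$ is stable for the union of the closed cells, and hence for $\K$. It has integer periods and rates $r_k/L_k$.

\subsection{One grid for all bands}
By dilation, take $\bm\rho=1$. List as $\K_1,\K_2,\dots$ the finite unions of closed cells, at any resolution $n$, that have a stable Cartesian set with integer periods and rates at most one. By the previous two steps, every compact set in the statement lies in some $\K_p$.

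Start with $\Lambda^{(0)}=\Z^d$ and $\eta_0=\eta$. Suppose that $\Lambda^{(p-1)}$ is a periodic Cartesian perturbation of $\Z^d$. Let $L$ be a common multiple of its periods, of the resolution of $\K_p$, and of the periods of a stable set for $\K_p$ as above. Consider $L$-periodic sets with $L$ offsets on each axis.

By \eqref{eq:parseval}, the matrix \eqref{eq:M} for $\K_p$ has full column rank for some choice of offsets. Its minors are real analytic, so this holds for a dense set of offsets. We can thus choose $\Lambda^{(p)}$ stable for $\K_p$ and within $\eta_{p-1}/2$ of $\Lambda^{(p-1)}$. Then choose $\eta_p\le\eta_{p-1}/2$ such that every set within $\eta_p$ of $\Lambda^{(p)}$ is stable for $\K_p$. The limit set is within $\eta_p$ of $\Lambda^{(p)}$ for every $p\ge0$, as required.

\section{Proof of Proposition~\ref{prop:rank}}\label{ap:rank}
Substitute for $x_{k,q,i}$ an $N_k\times N_k$ matrix acting on the $k$-th factor of $\bigotimes_k\C^{N_k}$. The columns of the resulting matrix are the tensors \eqref{eq:tensors} for $E[\bm N]$, with arbitrary vectors of lengths $N_kr_k$. By the construction in \cite{kvv}, finitely many elements of the skew field can be evaluated at generic substitutions whenever $\bm N$ is sufficiently divisible, and identities among them are preserved.

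If the rank is full, evaluating a left inverse shows that $\bm N\circ\bm r$ is admissible for some $E[\bm N]$.

Otherwise there is a kernel vector with one entry equal to $1$. For sufficiently divisible $\bm N$, every substitution then has nullity at least $\prod_kN_k$, since generic substitutions minimize the nullity. Suppose that $\bm r\in\cA(E)$. After further refinement we have, for such an $\bm N$, independent tensors with vectors of lengths at most $N_k(r_k+\epsilon)$. Deleting the coordinates beyond $N_kr_k$ leaves nullity at most
\[
\Big(\prod_k(r_k+\epsilon)-\prod_kr_k\Big)\prod_kN_k.
\]
This is a contradiction for small $\epsilon$.

\section{Proof of Theorem~\ref{thm:landau}}\label{ap:landau}

\subsection{Bounding the slope}
\begin{lemma}\label{lem:generic}
Let the rows of $E$ have at most $\bar w$ elements and the columns at most $\bar h<s$. Let the entries of the vectors $\bm b_j\in\C^s$ be algebraically independent over $\mathbb Q$, and let $U_i=\operatorname{span}\{\bm b_j:j\in E_i\}$. Then
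\[
\mu(U)\le\max\Big(\frac{|E|}s,\ \frac{\bar w}{1-\bar h/s}\Big).
\]
\end{lemma}
\begin{proof}
Let $V'$ have dimension $k\ge1$. Put $h_i=|E_i|$, $d_i=\dim(U_i\cap V')$ and $S=\sum_id_i$, omitting empty columns. We may assume $S/k>|E|/s$, which forces $k<s$.

In a standard chart of the Grassmannian, $V'$ has $k(s-k)$ coordinates. Let $F$ be the field they generate over $\mathbb Q$. For a set $H$ of indices, let $\tau(H)$ be the transcendence degree over $F$ of the entries of $\bm b_j$, $j\in H$. Put $I(H)=s|H|-\tau(H)$.

Order the indices $j$. Let $s-\iota_j$ be the transcendence degree of $\bm b_j$ over the field generated by $F$ and all earlier vectors, so that $\iota_j\ge0$. Adjoining fewer vectors can only increase this degree, and hence $I(H)\le\sum_{j\in H}\iota_j$. Since the entries are independent over $\mathbb Q$, the sum of all $\iota_j$ is at most the transcendence degree of $F$. Each $j$ lies in at most $\bar w$ columns, so
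\begin{equation}\label{eq:shearer}
\sum_iI(E_i)\le\bar w\,k(s-k).
\end{equation}

Next take a basis of $\C^s$, defined over $F$, whose first $k$ vectors span $V'$. In this basis, the last $s-k$ coordinates of the vectors $\bm b_j$, $j\in E_i$, form a matrix of rank $h_i-d_i$. The entries of a $p\times q$ matrix of rank $u$ have transcendence degree at most $u(p+q-u)$. Therefore $\tau(E_i)\le kh_i+(h_i-d_i)(s-k+d_i)$, that is,
\begin{equation}\label{eq:local}
I(E_i)\ge d_i(s-k)-d_i(h_i-d_i).
\end{equation}
The Cauchy--Schwarz inequality and $S/|E|>k/s$ give
\begin{align*}
\sum_id_i(h_i-d_i)&\le\bar h\sum_i\Big(d_i-\frac{d_i^2}{h_i}\Big)\\
&\le\bar hS\Big(1-\frac S{|E|}\Big)\le\bar hS\,\frac{s-k}s.
\end{align*}
Combining this with \eqref{eq:shearer} and \eqref{eq:local} and dividing by $s-k$, we obtain $S(1-\bar h/s)\le\bar wk$.
\end{proof}

Now assume \eqref{eq:threshold} and $\|\W\|\le\rho_1\rho_2$. Apply the lemma to $E=\W_n$ with $\bar w=nw$, $\bar h=nh$ and $s=\lceil n\rho_2\rceil$. Since $|E|\le n^2\|\W\|$, both terms of the maximum are at most $n\rho_1$. By \eqref{eq:crit} and Theorem~\ref{thm:region}, $\bm\rho\in\cR(\W)$. The converse is \eqref{eq:nec}.

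\subsection{Exactness of the threshold}
Let $\sigma=w/\rho_1+h/\rho_2>1$. As $(\sigma-1)^2>0$, there is $t\in(0,1)$ with $2-\sigma<t<1/\sigma$. Form $\W$ from two groups of rectangles, all with pairwise disjoint projections. Those of the first group have height $h$ and widths at most $w$, with total width $t\rho_1$. Those of the second have width $w$ and heights at most $h$, with total height $t\rho_2$. Then $\|\W\|=t\sigma\rho_1\rho_2<\rho_1\rho_2$.

Suppose that $\bm\rho\in\cR(\W)$, and fix $n$ and $\epsilon$. Some refinement of $\W_n$, with cells of side $1/L$, has the admissible pair $r=\lceil L(\rho_1+\epsilon)\rceil$, $s=\lceil L(\rho_2+\epsilon)\rceil$. The vectors $\bm a_i$ of the first group span a space $A$ of dimension at most $tr$. The vectors $\bm b_j$ of the second span a space $B$ of dimension at most $ts$. All the tensors lie in $A\otimes\C^s+\C^r\otimes B$, whose dimension is at most $(2t-t^2)rs$. Letting $n\to\infty$ and $\epsilon\to0$ gives $t\sigma\le2t-t^2$, contrary to the choice of $t$.

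\section{Proof of Theorem~\ref{thm:horn}}\label{ap:horn}

We write $c^\gamma_{\alpha\nu}$ for Littlewood--Richardson coefficients, $S_\nu$ for Schur functors, and $\nu'$ for the conjugate of a partition $\nu$. We use Fulton's form \cite{fulton} of the solution of Horn's problem \cite{klyachko,kt}.

\begin{lemma}[\cite{fulton}]\label{lem:fulton}
Let $\alpha,\beta,\gamma$ be partitions with at most $m$ parts. There are $m\times m$ Hermitian matrices $\bm X,\bm Z,\bm Y$ with these respective spectra and $\bm Y\preceq\bm X+\bm Z$ if and only if $c^\gamma_{\tilde\alpha\nu}>0$ for some partitions $\tilde\alpha\subset\alpha$ and $\nu\subset\beta$.
\end{lemma}

\subsection{Skew patterns}
For partitions $\alpha,\gamma$ with at most $m$ parts, define the \emph{skew pattern}
\[
E(\alpha,\gamma)=\{(i,j):1\le i\le m,\ \alpha_i<j\le\gamma_i\}.
\]

\begin{lemma}\label{lem:skew}
The pair $(r,s)$ is admissible for $E=E(\alpha,\gamma)$ if and only if $\bm Y\preceq\bm X+s\bm P$ for some $m\times m$ Hermitian $\bm X,\bm Y$ with spectra $\alpha,\gamma$ and some orthogonal projection $\bm P$ of rank at most $r$.
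\end{lemma}
\begin{proof}
First let $\alpha\subset\gamma$. Let $\bm e_j$ be the standard basis of $\C^p$, where $p=\gamma_1$, and put
\[
\theta(\bm a)=\bigwedge_{(i,j)\in E}\bm a_i\otimes\bm e_j.
\]
Grouping the factors by $j$ identifies $\theta(\bm a)$, up to sign, with $\bigotimes_j\bigwedge_{i:(i,j)\in E}\bm a_i$. By polarization, the span of these elements over all $\bm a_i\in\C^r$ is the image of the natural map
\[
\bigotimes_i\operatorname{Sym}^{\gamma_i-\alpha_i}\C^r\longrightarrow\bigotimes_j{\textstyle\bigwedge}^{\gamma'_j-\alpha'_j}\C^r.
\]
This image is the skew Schur module, in which $S_\nu\C^r$ has multiplicity $c^\gamma_{\alpha\nu}$ \cite{abw}. We also have the functorial Cauchy decomposition \cite{abw}
\[
{\textstyle\bigwedge}(\C^r\otimes\C^p)=\bigoplus_\nu S_\nu\C^r\otimes S_{\nu'}\C^p.
\]
So the $\nu$-component of $\theta(\bm a)$ is nonzero for some $\bm a$ exactly when $c^\gamma_{\alpha\nu}>0$ and $\nu$ has at most $r$ parts.

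Let $\bm B:\C^p\to\C^s$ send $\bm e_j$ to $\bm b_j$. The tensors $\bm a_i\otimes\bm b_j$ are independent exactly when the induced map does not annihilate $\theta(\bm a)$. On the $\nu$-component this map is $\bm I\otimes S_{\nu'}(\bm B)$, which vanishes if $\nu_1>s$. If $\nu_1\le s$, the common kernel of all $S_{\nu'}(\bm B)$ is a $GL_p$-submodule that omits the highest weight vector, so it is zero by irreducibility. Hence $(r,s)$ is admissible exactly when $c^\gamma_{\alpha\nu}>0$ for some $\nu$ with at most $r$ parts, each at most $s$.

For general $\alpha$, we have $E=E(\alpha\cap\gamma,\gamma)$. Thus $(r,s)$ is admissible for $E$ exactly when it is admissible for $E(\tilde\alpha,\gamma)$ for some $\tilde\alpha\subset\alpha\cap\gamma$. Now apply Lemma~\ref{lem:fulton}, with $\beta$ consisting of $\min(r,m)$ parts equal to $s$.
\end{proof}

The matrix condition is unchanged when $\alpha,\gamma,s$ are multiplied by $N$. So if $(r,Ns)$ is admissible for $E[(1,N)]$, then $(r,s)$ is admissible for $E$. Transposes and refinements of skew patterns are again skew patterns, up to relabeling. Applying this observation to both axes gives
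\begin{equation}\label{eq:sat}
\begin{aligned}
&(N_1r,N_2s)\text{ admissible for }E[\bm N]\\
&\qquad\Longrightarrow\ (r,s)\text{ admissible for }E.
\end{aligned}
\end{equation}

\subsection{Passing to the band}
Translate the band so that $g,G\ge0$. For $m,n\ge1$, put
\[
\alpha_i=\big\lceil n\,g(\tfrac im)\big\rceil,\qquad\gamma_i=\big\lfloor n\,G(\tfrac{i-1}m)\big\rfloor.
\]
After reversing the order of $i$, these define a skew pattern $E_{m,n}$. Its element $(i,j)$ corresponds to the cell $(\frac{i-1}m,\frac im)\times(\frac{j-1}n,\frac jn)$. By monotonicity, these cells lie in $\W$. Conversely, a cell whose four corners lie in $\W$ belongs to $E_{m,n}$. Set $r=\lfloor m\rho_1\rfloor+1$ and $s=\lfloor n\rho_2\rfloor+1$.

If $\bm\rho\in\cR(\W)$, Theorem~\ref{thm:region} shows that $(N_1r,N_2s)$ is admissible for some $E_{m,n}[\bm N]$. By \eqref{eq:sat} and Lemma~\ref{lem:skew}, there are matrices with spectra $\alpha/n$ and $\gamma/n$ such that $\bm Y\preceq\bm X+(s/n)\bm P$, where $\bm P$ has rank at most $r$. A subsequential limit as $n\to\infty$ gives the required matrices.

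Conversely, suppose that the matrices exist, and take $n=m$. Round the eigenvalues of $m\bm X$ up and those of $m\bm Y$ down, which preserves the inequality. By Lemma~\ref{lem:skew}, $(r,s)$ is admissible for $E_{m,m}$. For large $m$, the closed cells of this pattern cover any given compact subset of $\W$, and $(r,s)/m\to\bm\rho$. The sufficiency argument of Appendix~\ref{ap:region}, applied to this pattern, gives $\bm\rho\in\cR(\W)$.

\section{Proof of Theorem~\ref{thm:stair}}\label{ap:stair}
Write $x=\rho_1/w$, $y=\rho_2/h$ and $y_k=J/x_k$. The pattern $\W_n$ consists of $J$ blocks with disjoint index sets on both axes. Their sides lie in $[nw-2,nw]$ and $[nh-2,nh]$.

\subsection{Tight families}
Call $\xi>0$ \emph{tight} if there are orthogonal projections $\bm Q_1,\dots,\bm Q_J$ of a common rank $c$ on some $\C^e$ with $\sum_l\bm Q_l=\xi\bm I$. Then $Jc=\xi e$. For a subspace $V'$ with orthogonal projection $\bm\Pi$,
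\begin{equation}\label{eq:tight}
\sum_l\dim(\ran\bm Q_l\cap V')\le\sum_l\tr(\bm Q_l\bm\Pi)=\xi\dim V'.
\end{equation}

We recall two operations from \cite{krs,cfmwz}. If $\xi<J$ is tight, the projections $\bm I-\bm Q_l$ show that $J-\xi$ is tight. If $\xi>1$ is tight, let $\bm\Gamma$ be the Gram matrix of orthonormal bases of the $J$ ranges. Then $(\xi\bm I-\bm\Gamma)/(\xi-1)$ has identity diagonal blocks and equals $\xi/(\xi-1)$ times a projection. Reading it as a Gram matrix shows that $\xi/(\xi-1)$ is tight.

The numbers $x_0=1$ and $y_0=J$ are tight. Since $y_{k+1}=J-x_k$ and $x_{k+1}=y_k/(y_k-1)$, all $x_k$ and $y_k$ are tight.

\subsection{Achievability}
If $\xi\in[x_-,x_+]$, then $1/\xi+\xi/J\le1$, and Theorem~\ref{thm:landau} applies. Every other $\xi\in\Sigma_J$ is tight. Take the direct sum of $\lceil nh/c\rceil$ copies of its projections, on a space of dimension $s=nJh/\xi+O(1)$. Choose the vectors $\bm b_j$ of the $l$-th block to be independent vectors in the $l$-th range. Each block has at most $nw$ columns, so \eqref{eq:tight} gives $\mu(U)\le nw\xi$. By \eqref{eq:crit} and Theorem~\ref{thm:region}, $(\xi w,Jh/\xi)\in\cR(\W)$.

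\subsection{Converse}
Let $\bm\rho\in\cR(\W)$. We claim that
\begin{equation}\label{eq:step}
y<y_k\quad\Longrightarrow\quad x\ge x_{k+1}.
\end{equation}
Fix $\epsilon>0$. By Theorem~\ref{thm:region}, some $(r,s)$ is admissible for $J$ blocks of size $a\times b$ with disjoint index sets, where $r/a\le x+\epsilon$ and $s/b<y_k$. Let $B_l\subset\C^s$ be the $b$-dimensional span of the vectors $\bm b_j$ of block $l$. Lemma~\ref{lem:slope} gives
\begin{equation}\label{eq:blocks}
\sum_l\dim(B_l\cap V')\le(x+\epsilon)\dim V'
\end{equation}
for every subspace $V'$.

Take projections $\bm Q_l$ for the tight number $x_{k+1}$. We seek $\bm T:\C^e\to\C^s$ with $\bm T(\ran\bm Q_l)\subset B_l$ for all $l$. The number of linear conditions is
\[
Jc(s-b)=x_{k+1}(1-b/s)\,es<x_{k+1}(1-1/y_k)\,es=es,
\]
so a nonzero $\bm T$ exists. Let $V'=\ran\bm T$. Applying \eqref{eq:tight} to $\ker\bm T$, we find
\begin{align*}
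\sum_l\dim(B_l\cap V')&\ge\sum_l\big(c-\dim(\ran\bm Q_l\cap\ker\bm T)\big)\\
&\ge x_{k+1}\dim V'.
\end{align*}
Together with \eqref{eq:blocks}, this proves \eqref{eq:step}.

By \eqref{eq:nec}, $x,y\ge1$ and $xy\ge J$. If $x<x_-$, then $x_k\le x<x_{k+1}$ for some $k$. So $y\ge y_k$ by \eqref{eq:step}, and we take $\xi=x_k$. The case $y<x_-$ is symmetric. In the remaining case $\xi=\min(x,x_+)$ works, because $J/x_+=x_-$.

\section{Proof of Theorem~\ref{thm:para}}\label{ap:para}
The right-hand sides of \eqref{eq:para} are $w$ and $h$, so necessity is \eqref{eq:nec}. For sufficiency we distinguish three cases.

\subsection{One edge attains both maxima}
Let this edge be $\bm u$. After reflection, dilation and translation, $w=h=1$, $\bm u=(\ell,\ell)$, the area is $\ell$, and $\W$ lies in the strip $0<f_2-f_1<1$. Let $\rho_1,\rho_2\ge1$ with $\rho_1\rho_2\ge\ell$. Put
\[
m_1=\lceil\sqrt{n\rho_1\rho_2}\rceil,\qquad m_2=m_1+1,\qquad m=m_1m_2.
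\]
Every $(i,j)\in\W_n$ has $0<j-i<n$. On each diagonal the values of $i$ differ by less than $n\ell\le m$.

Let $P\subset\Z_m$ be the preimage of $\lceil m_1/\rho_2\rceil$ residues modulo $m_1$, and let $Q\subset\Z_m$ be the preimage of $\lceil m_2/\rho_1\rceil$ residues modulo $m_2$. Then $|P|=n\rho_1+o(n)$ and $|Q|=n\rho_2+o(n)$. By the Chinese remainder theorem, each element of $\Z_m$ can be written as $p+q$, with $p\in P$ and $q\in Q$, in at least $m/(\rho_1\rho_2)\ge n$ ways.

With $\omega=e^{\im2\pi/m}$, take $\bm a_i=(\omega^{ip})_{p\in P}$ and $\bm b_j=(\omega^{jq})_{q\in Q}$. A relation $\sum c_{i,j}\,\bm a_i\otimes\bm b_j=0$ reads
\[
\sum_{l=1}^{n-1}\omega^{lq}C_l(p+q)=0,\qquad C_l(k)=\sum_ic_{i,i+l}\,\omega^{ik}.
\]
For fixed $k=p+q$, a polynomial of degree less than $n$ thus vanishes at $n$ distinct points $\omega^q$. So all $C_l(k)$ vanish, and Fourier inversion on $\Z_m$ gives $c_{i,j}=0$. Theorem~\ref{thm:region} applies.

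In the other cases we can normalize the edges to $\bm u=(1,\alpha)$ and $\bm v=(\beta,1)$ with $0\le\alpha\le1$ and $|\beta|\le1$, taking $\beta\le0$ if $\alpha=0$. Then $w=h=\Delta=1-\alpha\beta$.

\subsection{The case $\beta\le0$}
For integers $(p,q)\ne(0,0)$ we have
\[
\Delta\cdot(p,q)=(p-\beta q)\bm u+(q-\alpha p)\bm v.
\]
If $p\ne0$ and $pq\ge0$, the first coefficient has modulus at least one. Otherwise the second does. Hence the translates of $\W$ by $\Delta\Z^2$ are disjoint, and the uniform grid $\Z^2/\Delta$ is stable. Its rates are $(w,h)$.

\subsection{The case $\alpha,\beta>0$}
Here $\Delta<1$, and it suffices to treat $\rho_1\rho_2=\Delta$ with $\Delta\le\rho_1\le1$. Let $s=\lceil n\rho_2\rceil$, and choose vectors $\bm b_j\in\C^s$ of which any $s$ are independent. Since $h\le\rho_2$, the vectors in each column of $\W_n$ are independent.

Fix a subspace $V'$. For an index set $H$, let $\nu(H)$ be the dimension of the space of linear relations modulo $V'$ among the $\bm b_j$, $j\in H$. This function is nondecreasing and supermodular, and $\nu(H)\le\dim V'$ if $|H|\le s$. Let $H_{\W}(f)$ be the set of $j$ such that $[\frac jn,\frac{j+1}n]$ lies in the closed vertical section of $\W$ at $f$. Then
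\begin{equation}\label{eq:Phi}
\frac1n\sum_i\dim(U_i\cap V')\le\Phi(\W):=\int\nu(H_{\W}(f))\,\mathrm df.
\end{equation}

For integer intervals, with $\nu(\emptyset)=0$, put
\[
c_{pq}=\nu[p,q]-\nu[p+1,q]-\nu[p,q-1]+\nu[p+1,q-1].
\]
These numbers are nonnegative for $p\le q$, and $\nu(H)=\sum_{[p,q]\subset H}c_{pq}$ for every interval $H$. Let $L(y)$ and $R(y)$ be the left and right ends of the horizontal section at height $y\in[0,1+\alpha]$. Both are nondecreasing, so
\begin{equation}\label{eq:shear}
\Phi(\W)=\sum_{p\le q}c_{pq}\Big(R\big(\tfrac pn\big)-L\big(\tfrac{q+1}n\big)\Big)_+,
\end{equation}
where the sum is restricted to heights in $[0,1+\alpha]$.

Apply the shear $f_1\mapsto f_1-\kappa f_2$ with $\kappa=(1-\rho_1)/\alpha\ge0$. It maps $\W$ to the parallelogram $\W'$ with edges $(\rho_1,\alpha)$ and $(\gamma,1)$, where $\gamma=(\rho_1-\Delta)/\alpha$. We have $0\le\gamma\le\rho_1$, because $\rho_1(1-\alpha)\le\Delta\le\rho_1$. Formula \eqref{eq:shear} therefore holds for $\W'$ too. The shear increases each difference in it by $\kappa(q+1-p)/n$, so $\Phi(\W)\le\Phi(\W')$.

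The vertical sections of $\W'$ at $f\in(\gamma,\rho_1)$ have length $\Delta/\rho_1=\rho_2$. For $f\in(0,\gamma)$, the section at $f$ has length $\rho_2f/\gamma$ and ends at height $f/\gamma$. The section at $f+\rho_1$ has length $\rho_2(1-f/\gamma)$ and starts at height $\alpha+f/\gamma$. These two sections are disjoint and together contain at most $s$ indices. By supermodularity, their two values of $\nu$ sum to at most $\dim V'$.

It follows that $\Phi(\W')\le\rho_1\dim V'$, and \eqref{eq:Phi} gives $\mu(U)\le n\rho_1$. By \eqref{eq:crit} and Theorem~\ref{thm:region}, $\bm\rho\in\cR(\W)$.

\end{document}
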